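# Near–Far Symmetry Breaking in Multiple-Antenna Activity Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers device activity detection by approximate message passing (AMP) at a base station with $M$ antennas. The usual design treats the effective noise as white across the antennas and predicts vanishing detection error as $M$ grows. However, when devices are uniform in a disk and the path-loss exponent exceeds two, the received power has infinite mean and the first residual is not white. This paper asks whether AMP restores the symmetry among the antennas. If only the statistics of the large-scale fading are known, we prove that one iteration makes the residual covariance asymptotically rank one, for every $M\ge2$. For large $M$ and high signal-to-noise ratio, recovery from this state has a sharp threshold at $\lambda+(1-\lambda)\kappa$ pilot symbols per device, where $\lambda$ is the activity probability and $\kappa=\int_1^\infty u^{-1}e^{-u}du\approx0.2194$. With fewer than $\kappa$ symbols per device, the estimation error is exponentially large in $M$ and detection degrades to guessing. A similar failure can occur when the large-scale fading is known. Finally, we prove that starting AMP from a very large wrong estimate, instead of zero, removes all of these failures.

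## I. Introduction

A base station (BS) that serves many rarely active devices must determine, from a short pilot, which of them are transmitting. Chen, Sohrabi and Yu [1] address this problem by AMP, with minimum mean squared error (MMSE) denoisers matched to the fading law of a circular cell. With $M$ antennas, the state of the algorithm is an $M\times M$ noise covariance. They show that a state which starts as a multiple of the identity remains one [1, Prop. 9], and they use this to reduce the denoiser to a scalar function of the norm of its input. Liu and Yu [2] use the same reduction to show that the detection error vanishes as $M\to\infty$.

The starting point of this paper is that the fading law of [1] has infinite mean power. However many devices there are, the few nearest ones supply a fixed fraction of the received energy. Their channel vectors single out directions in antenna space, so the initial state is random and is not a multiple of the identity.

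Does the algorithm forget these directions once it has cancelled the strong devices? We show that it amplifies them. Noise concentrated in one direction produces false alarms, and the errors caused by those false alarms point in the same direction. This loop can sustain itself, and adding antennas can turn a reliable detector into a useless one.

### A. Related Work

AMP is proposed in [3] and extended to jointly sparse signals in [4]. State evolution is proved in [5] by the conditioning method of [6], for matrix-valued iterates in [7], and for a growing number of iterations in [8], [9]. These results assume a signal of bounded energy per coordinate. Our proof of state evolution borrows the conditioning method, and the idea in [9] of writing an iterate as a Gaussian combination plus a remainder. The additional difficulty here is to keep the *relative* error small while the noise level falls by a power of the number of devices.

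Non-white states arising from correlated signals are studied in [10]. James–Stein shrinkage is used inside AMP in [11] and, with whitening by the full covariance, in [12]. There the required number of measurements approaches the sparsity level as the vector dimension grows. Our threshold measures the cost of omitting the whitening.

The closest observation is due to Fengler *et al.* [13]. In their simulations, multiple-antenna AMP sometimes fails to converge, more often when the fading has a large dynamic range. They have $M$ comparable to the number of active devices, whereas $M$ is fixed here as the number of devices grows. Heavy-tailed interference from randomly placed transmitters is itself classical [14]. To our knowledge, neither the collapse to rank one nor the resulting threshold has been identified before.

### B. Main Contributions

For the channel model and the simplified denoisers of [1], this paper proves that:

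1. AMP follows the matrix state evolution from its random and diverging initial state (Proposition 2).
2. With statistical knowledge of the fading, the state collapses to rank one, and there is a sharp pilot threshold for recovery (Propositions 3 and 4).
3. Exact knowledge of the fading does not prevent failure (Proposition 5).
4. A change of initialization makes the scalar predictions of [1] valid (Proposition 6).

### C. Paper Organization and Notations

Sections II and III describe the model and the algorithm. Sections IV and V treat the two initializations, and Section VI concludes. Proofs are in the Appendix.

Vectors are rows, and $(\cdot)^*$ is the conjugate transpose. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The variables $E_0,E_1,\dots$ are independent unit exponentials. The letters $c,C$ denote positive constants that may change between occurrences. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed, including $M$.

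## II. System Model

There are $N$ devices, and the pilot length is $L=\lfloor\delta N\rfloor$. The BS observes
$$\mathbf Y=\mathbf S\mathbf X+\mathbf W\in\mathbb C^{L\times M}.$$
The entries of $\mathbf S$ are i.i.d. $\mathcal{CN}(0,1/L)$, and those of $\mathbf W$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$. Row $n$ of $\mathbf X$ is $\mathbf x_n=\sqrt{P_n}\,\mathbf h_n$, with $\mathbf h_n\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$. A device is active with probability $\lambda\in(0,1)$. In that case $P_n=G_n^2$, where $G_n$ is its large-scale fading, and otherwise $P_n=0$. All these sources of randomness are independent.

Devices are uniform in a disk, with log-normal shadowing and a path loss of $\beta$ dB per decade. By [1, Prop. 1], the density of $G^2$ has the form
$$v^{-1-\rho}Q(v),\qquad \rho=20/\beta, \tag{1}$$
where $Q$ is positive, increasing and bounded. Moreover $\mathbb E\,G^{-2}<\infty$. We use no other property of this law. We assume $\rho<1$, as in [1], where $\beta=37.6$. Then $\mathbb E\,G^2=\infty$, and
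$$\Pr(G^2>v)\sim cv^{-\rho},\qquad \mathbb E\min(G^2/v,1)\le Cv^{-\rho}. \tag{2}$$

The *level* of a covariance $\mathbf\Sigma$ is $q=\operatorname{tr}\mathbf\Sigma/M$. Its *shares* $a_1\ge\dots\ge a_M$ are its eigenvalues divided by its trace. White noise has $a_1=1/M$, and rank-one noise has $a_1=1$.

**Proposition 1.** *The matrix $N^{-1/\rho}\mathbf X^*\mathbf X$ converges in distribution to an almost surely nonzero random matrix. For every $\epsilon>0$ there is $d>0$, independent of $\lambda$ and of $M\ge2$, such that the limit has $a_1-a_2>d$ with probability at least $1-\epsilon$.*

*Proof:* See Appendix A.

## III. AMP Algorithm

### A. Iteration and Denoisers

Given $\mathbf X^0$, let $\mathbf Z^0=\mathbf Y-\mathbf S\mathbf X^0$ and iterate
$$\mathbf R^t=\mathbf S^*\mathbf Z^t+\mathbf X^t,\qquad \mathbf X^{t+1}=\eta(\mathbf R^t),\qquad \mathbf Z^{t+1}=\mathbf Y-\mathbf S\mathbf X^{t+1}+\mathbf Z^t\mathbf B_t .$$
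The denoiser $\eta$ acts on each row $\mathbf r_n^t$. The Onsager matrix is $\mathbf B_t=L^{-1}\sum_n\eta'(\mathbf r_n^t)$, where $[\eta']_{ij}=\partial\eta_j/\partial r_i$ is the Wirtinger Jacobian.

The *state* is $\mathbf\Sigma_t=(\mathbf Z^t)^*\mathbf Z^t/L$, and its level is $q_t$. Iteration $t$ uses the MMSE denoiser for white noise of variance $q=q_t$. This is the residual-based estimate recommended in [1] for one antenna, averaged over the antennas. The denoiser is
$$\eta(\mathbf r)=f(u)\,\mathbf r,\qquad u=\frac{\|\mathbf r\|^2}{Mq},\qquad f(u)=1-\frac{\mathbb E[w^{M+1}e^{-Muw}]}{\mathbb E[w^{M}e^{-Muw}]},\qquad w=\frac{q}{P+q}. \tag{3}$$
The *statistical denoiser* averages over both the activity and $G$. The *informed denoiser* conditions on $G$. With $\gamma=G^2/q$, it has
$$f=b\phi,\qquad b=\frac{\gamma}{1+\gamma},\qquad \phi(u)=\Big[1+\frac{1-\lambda}{\lambda}(1+\gamma)^Me^{-Mbu}\Big]^{-1}. \tag{4}$$
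These are the two simplified denoisers of [1, Sec. V-A].

As in [1], a device is declared active when $\|\mathbf r_n^t\|$ exceeds a common threshold. Let $\mathrm{err}_t$ be the empirical false alarm rate plus the empirical missed detection rate, minimized over the threshold. Guessing achieves a sum of one.

We compare two initializations. The *zero start* $\mathbf X^0=\mathbf 0$ is the usual one. The *large start* is
$$\mathbf X^0=N^{1/(2\rho)+1/4}\begin{bmatrix}\mathbf I_M\\ \mathbf 0\end{bmatrix}.$$

### B. State Evolution

For a covariance $\mathbf\Sigma$ of level $q$, let $\mathbf r=\mathbf x+\mathbf v$, where $\mathbf v\sim\mathcal{CN}(\mathbf 0,\mathbf\Sigma)$ is independent of the device. Put
$$\mathbf e=\mathbf x-\eta(\mathbf r),\qquad F(\mathbf\Sigma)=\sigma^2\mathbf I+\delta^{-1}\mathbb E[\mathbf e^*\mathbf e],\qquad p=\frac{\mathbb E\|\mathbf e\|^2}{Mq}.$$
Let $\mathcal E(\mathbf\Sigma)$ be the least sum of the two error probabilities of a threshold test on $\|\mathbf r\|$. We follow the algorithm for
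$$T=\lfloor\log N/(\log\log N)^2\rfloor$$
iterations. This is much longer than the $O(\log\log N)$ iterations needed in the successful cases below.

**Proposition 2.** *For either denoiser and either start, w.h.p., for all $t\le T$,*
$$\big\|\mathbf\Sigma_t-\sigma^2\mathbf I-L^{-1}(\mathbf X-\mathbf X^t)^*(\mathbf X-\mathbf X^t)\big\|\le N^{-\rho/8}q_t, \tag{5}$$
$$\|\mathbf\Sigma_{t+1}-F(\mathbf\Sigma_t)\|\le N^{-\rho/8}\operatorname{tr}F(\mathbf\Sigma_t). \tag{6}$$
*Moreover, $\max_{t\le T}|\mathrm{err}_t-\mathcal E(\mathbf\Sigma_t)|\to0$ in probability.*

*Proof:* See Appendices B and C.

## IV. User Activity Detection: Zero Start

### A. Only the Fading Statistics Known

Define
$$t_M=\frac{\log\log N}{\log\big(M/(M-\rho)\big)}.$$

**Proposition 3.** *Use the statistical denoiser and the zero start, with any $M\ge2$, $\lambda$, $\delta$ and $\sigma$. Fix $\epsilon>0$ and a sufficiently large constant $\bar q$. Let $t^*$ be the first iteration with $q_t\le\bar q$. Then, w.h.p., $|t^*/t_M-1|\le\epsilon$ and*
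$$a_1(\mathbf\Sigma_t)\ge1-\epsilon\qquad\text{for all }1\le t\le t^*.$$

*Proof:* See Appendix D.

Thus two antennas already suffice for the collapse. Since $t_M\approx(M/\rho)\log\log N$ for large $M$, more antennas also slow down the initial descent.

The main result describes what happens afterwards. Let
$$\kappa=\int_1^\infty\frac{(u-1)^2}{u}e^{-u}du=\int_1^\infty\frac{e^{-u}}{u}du=0.21938\ldots,\qquad \delta^*=\lambda+(1-\lambda)\kappa.$$

**Proposition 4.** *Use the statistical denoiser and the zero start.*

*(i) Let $\delta>\delta^*$. For every $\sigma,\epsilon>0$ and all sufficiently large $M$, w.h.p., $\mathrm{err}_t\le\epsilon$ for all $2t_M\le t\le T$.*

*(ii) Let $\max(\lambda,\kappa)<\delta<\delta^*$. There are $c,\sigma_0,M_0>0$ such that for all $\sigma\le\sigma_0$ and $M\ge M_0$, w.h.p., $\mathrm{err}_t\ge c$ for all $t\le T$.*

*(iii) Let $\delta<\kappa$. For every $\sigma$ there is $c>0$ such that for all sufficiently large $M$, w.h.p., for all $t\le T$,*
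$$\mathrm{err}_t\ge1-e^{-cM},\qquad \frac{\|\mathbf X-\mathbf X^t\|^2}{NM}\ge e^{cM}.$$

*Proof:* See Appendix E.

The constants have a simple interpretation. For large $M$, the denoiser approaches the James–Stein rule $f_\infty(u)=(1-1/u)_+$. In white noise, an inactive device has $u\approx1$ and is suppressed. In rank-one noise, $u$ is exponential whatever $M$ is, and the denoiser passes a fraction $\mathbb E[uf_\infty(u)^2]=\kappa$ of the noise energy. A strong active device passes all of it. At high signal-to-noise ratio, the gain per iteration is therefore $\delta^*/\delta$.

For $\lambda=0.05$, the value used in [1], the threshold is $\delta^*\approx0.258$. This is more than five pilot symbols per active device.

### B. Fading Coefficients Known

**Proposition 5.** *Use the informed denoiser and the zero start. For every $\epsilon,\sigma_0>0$ there are $\lambda_0,\delta_0>0$ with the following property. If $\lambda\le\lambda_0$, $\delta\le\delta_0$, $\sigma\le\sigma_0$ and $M\ge\log(1/\lambda)$, then*
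$$\liminf_{N\to\infty}\Pr\big(\mathrm{err}_t\ge1-\epsilon\text{ for all }t\le T\big)\ge1-\epsilon .$$

*Proof:* See Appendix F.

No relation between $\lambda$ and $\delta$ is imposed. The failure can therefore occur with arbitrarily many pilot symbols per active device.

## V. User Activity Detection: Large Start

Write $F(q\mathbf I)=\varphi(q)\mathbf I$, so that $\varphi$ is the scalar state evolution of [1, Prop. 9].

**Proposition 6.** *For either denoiser, $\varphi$ has a largest fixed point $q^*$, which is bounded uniformly in $M$. With the large start, for every $\epsilon>0$, w.h.p.,*
$$\|\mathbf\Sigma_t-q^*\mathbf I\|\le\epsilon\quad\text{and}\quad|\mathrm{err}_t-\mathcal E(q^*\mathbf I)|\le\epsilon\qquad\text{for all }(1+\epsilon)t_1\le t\le T.$$
*For $M=1$, the same holds with the zero start. Furthermore:*

*(i) $\mathcal E(q^*\mathbf I)\to0$ as $M\to\infty$, for all $\lambda,\delta,\sigma$.*

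*(ii) $\mathcal E(q^*\mathbf I)\to0$ as $\sigma\to0$ if $\delta\ge C\lambda\log(e/\lambda)$, where $C$ is an absolute constant.*

*Proof:* See Appendix G.

The large start acts as $M$ fictitious devices with orthogonal channels of equal power, strong enough to mask every real device. It costs one extra matrix multiplication.

Combining Propositions 4–6 shows that more antennas can hurt. Choose $\delta$, then $\lambda$, then $\sigma$ sufficiently small, and use the zero start with either denoiser. One antenna then achieves $\mathrm{err}_t\le\epsilon$. Every sufficiently large array has $\mathrm{err}_t\ge1-\epsilon$, with limiting probability at least $1-\epsilon$.

## VI. Conclusion

Under the cell model of [1], whiteness of the AMP residual has to be created by the receiver. Without it, the norm-based denoiser can lock onto one direction and lose the benefit of the array. A large white initialization is enough to restore that benefit.

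The results are asymptotic, cover $T$ iterations, and do not specify how large $M$ must be in Proposition 4. They do not contradict the multiple-antenna simulations of [1], which use known fading and few antennas. They also do not concern denoisers that use the full covariance, or cells with a fixed guard zone around the BS as $N\to\infty$.

## Appendix

### A. Proof of Proposition 1

We use the following classical fact [15]. If $P_n\ge0$ are i.i.d. with $\Pr(P_n>v)\sim cv^{-\rho}$ and $\rho<1$, then the decreasing rearrangement of $((cN)^{-1/\rho}P_n)_{n\le N}$ converges in law in $\ell^1$ to $(\pi_i^{-1/\rho})_{i\ge1}$. Here $\pi_i$ are the arrival times of a unit Poisson process. Hence the limit is a constant multiple of $\sum_i\pi_i^{-1/\rho}\mathbf h_i^*\mathbf h_i$.

Condition on everything except $\mathbf h_1,\dots,\mathbf h_M$. The discriminant of this matrix is a polynomial in their real and imaginary parts. It is not identically zero, as one sees by taking orthogonal vectors of very large and very different lengths. So $a_1>a_2$ almost surely for each $M$.

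As $M\to\infty$, any fixed number of the vectors $\mathbf h_i/\sqrt M$ become orthonormal, and the rest of the series has small normalized trace. Thus $a_1-a_2$ converges in law to $(\pi_1^{-1/\rho}-\pi_2^{-1/\rho})/\sum_i\pi_i^{-1/\rho}>0$. This gives the uniformity in $M$. ∎

### B. Properties of the Denoisers

By (3), $1-f(u)=\mathbb E[w|u]$ under the prior tilted by $w^Me^{-Muw}$. Since $0<w\le1$,
$$f'=M\operatorname{Var}(w|u)\le Mf,\qquad |f''|\le M^2\operatorname{Var}(w|u). \tag{7}$$
In particular, $f$ is increasing.

**Lemma 1.** *Fix $q_{\rm lo}>0$, let $q\ge q_{\rm lo}$, and put $\Theta=1+M^{-1}\log(1+q)$. The statistical denoiser satisfies the following, with $C$ independent of $M$ and $q$.*

*(a) $f(1)\le Cq^{-\rho}$ and $f(u)\le Cq^{-\rho}e^{Mu}$.*

*(b) $\mathbb E[(uw)^2|u]\le C\Theta^2$, and hence $u(1-f(u))\le C\Theta$.*

*(c) As $M\to\infty$, $(1+u)(f-f_\infty)_+\to0$ uniformly in $u$ and $q$. If also $\Theta\to1$, then $(1+u)|f-f_\infty|\to0$ uniformly in $u$.*

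*(d) For fixed $M$ and $\epsilon\in(0,1)$, and large $q$, we have $f(u)\ge\epsilon/5$ whenever $u\ge(1+\epsilon)\rho M^{-1}\log q$.*

*Proof:* At $u=1$ the tilt increases in $w$, so $f(1)\le\mathbb E(1-w)\le Cq^{-\rho}$ by (2). Together with (7), this gives (a).

For the other parts it suffices to treat $u\ge1$. Put $z=uw$ and $J(z)=z-1-\log z$, so that the tilt is proportional to $e^{-MJ(z)}$. Fix $\theta\in(0,1/2)$. The event $\{1-\theta\le z\le1\}$ contains $\{\theta qu/2\le P-q(u-1)\le\theta qu\}$. By (1), its prior probability is at least $c_\theta(qu)^{-\rho}$. By (2), the prior also satisfies
$$\Pr(z\le1-2\theta)\le C_\theta(qu)^{-\rho},\qquad \Pr(z\le K)\le C(K/u)^\rho .$$
Sum the last bound over unit intervals and use the convexity of $J$. For $K\ge1$ we obtain
$$\Pr(z\le1-2\theta\,|\,u)\le C_\theta e^{-M[J(1-2\theta)-J(1-\theta)]},\qquad \Pr(z>K\,|\,u)\le C_\theta Kq^\rho e^{-M[J(K)-J(1-\theta)]}.$$

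With $\theta=1/4$, the second bound is at most $CKe^{-K/2}$ for $K\ge C\Theta$. This proves (b). Since $u(1-f)=\mathbb E[z|u]$ and $u(1-f_\infty)=1$, the two bounds with small $\theta$ prove (c). For (d), take $K=(1+\epsilon/2)\rho M^{-1}\log q$. The second bound then tends to zero, so $f\ge(1-o(1))(1-K/u)$. ∎

**Lemma 2.** *Fix $M,\lambda,\sigma$. Let $q\ge\sigma^2/2$ and $\Lambda=1+\log(1+q)+\log(1+G)$. For either denoiser, with real derivatives in $\mathbf r$,*
$$\|\nabla\log f\|\le\frac{C\Lambda^2}{\sqrt q},\qquad\|\nabla\eta\|\le C\Lambda^2f,\qquad\|\nabla^2\eta\|\le\frac{C\Lambda^2f}{\sqrt q},$$
*and $\|\mathbf e\|\le C\big(\|\mathbf v\|+\sqrt q\,(\Lambda+\|\mathbf h\|)\big)$.*

*Proof:* The derivative bounds follow from $(1+u)f'+(1+u)^2|f''|\le C\Lambda^2f$, which we now check.

For the statistical denoiser, use (7) when $u\le C\Theta$. For larger $u$, Lemma 1(b) gives $f\ge1/2$ and $\operatorname{Var}(w|u)\le C\Theta^2/u^2$.

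For the informed denoiser, $f'=Mb(1-\phi)f$ and $|f''|\le M^2b^2(1-\phi)f$. By (4), $(bu)^k(1-\phi)\le C\Lambda^k$ for $k=1,2$.

Finally, $\mathbf e=(1-f)\mathbf r-\mathbf v$. Use Lemma 1(b) in the first case, and $1-f=(1+\gamma)^{-1}+b(1-\phi)$ in the second. ∎

### C. Proof of Proposition 2

Here $\ell$ denotes a power of $\log N$. Its exponent may change between occurrences but never depends on $t$, so $\ell^T=N^{o(1)}$. Let $\mathbf D^t=\mathbf X-\mathbf X^t$.

*1) Gaussian representation.* For $k=0,\dots,T+1$, do the following.

- Choose $M$ new orthonormal columns $\mathbf V_k$ such that $\mathbf V_0,\dots,\mathbf V_k$ span the columns of $\mathbf D^k$. Reveal $\mathbf S\mathbf V_k$, which determines $\mathbf Z^k$.
- Choose $\mathbf U_k$ in the same way for $\mathbf Z^k$. Reveal $\mathbf S^*\mathbf U_k$, which determines $\mathbf D^{k+1}$.

Condition on the devices, on $\mathbf W$, and on all earlier steps. The block of $\mathbf S$ orthogonal to the revealed directions on both sides is still Gaussian with its original law.

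Define $\mathbf\Phi_k$ from $\mathbf S\mathbf V_k$ by resampling its components along $\mathbf U_0,\dots,\mathbf U_{k-1}$. Define $\mathbf\Psi_k$ from $\mathbf S^*\mathbf U_k$ by resampling its components along $\mathbf V_0,\dots,\mathbf V_k$. Each has i.i.d. $\mathcal{CN}(0,1/L)$ entries and is independent of its past. Concatenate the blocks into $\mathbf U,\mathbf V,\mathbf\Phi,\mathbf\Psi$.

Now $\mathbf U_j^*\mathbf S\mathbf V_k$ equals $\mathbf\Psi_j^*\mathbf V_k$ for $j<k$, and $\mathbf U_j^*\mathbf\Phi_k$ for $j\ge k$. Therefore
$$\mathbf S\mathbf V=\mathbf\Phi+\mathbf U(\mathbf\Psi^*\mathbf V-\mathbf K),\qquad \mathbf S^*\mathbf U=\mathbf\Psi+\mathbf V(\mathbf\Phi^*\mathbf U-\mathbf K^*),$$
where $\mathbf K_{jk}=\mathbf U_j^*\mathbf\Phi_k$ for $j<k$ and $\mathbf K_{jk}=\mathbf\Psi_j^*\mathbf V_k$ for $j\ge k$. Every entry of $\mathbf K$ is $\mathcal{CN}(0,1/L)$.

By Gaussian tail bounds, w.h.p., each of $\mathbf K$, $\mathbf\Phi^*\mathbf\Phi-\mathbf I$, $\mathbf W^*\mathbf W/L-\sigma^2\mathbf I$ and the rows $\boldsymbol\psi_n$ of $\mathbf\Psi$ has norm at most $\ell/\sqrt N$. Also $\|\mathbf\Phi^*\mathbf W\|\le\ell$.

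Put $\mathbf A_t=\mathbf U^*\mathbf Z^t$ and $\mathbf C_t=\mathbf V^*\mathbf D^t$, and define remainders by
$$\mathbf Z^t=\mathbf W+\mathbf\Phi\mathbf C_t+\boldsymbol\xi_t,\qquad \mathbf R^t=\mathbf X+\mathbf\Psi\mathbf A_t+\boldsymbol\zeta_t .$$
Then $\boldsymbol\xi_0=\mathbf 0$, and the iteration gives the exact identities
$$\boldsymbol\zeta_t=\mathbf V(\mathbf\Phi^*\mathbf Z^t-\mathbf C_t-\mathbf K^*\mathbf A_t),\qquad \boldsymbol\xi_{t+1}=\mathbf U(\mathbf\Psi^*\mathbf D^{t+1}+\mathbf A_t\mathbf B_t-\mathbf K\mathbf C_{t+1}). \tag{8}$$

*2) Uniform concentration.* Take a deterministic $\mathbf A$ such that $\mathbf\Sigma=\mathbf A^*\mathbf A/L$ has level
$$q\in\mathcal Q=[\sigma^2/2,\;N^{1/\rho-1/3}].$$
The rows $\mathbf r_n=\mathbf x_n+\boldsymbol\psi_n\mathbf A$ are i.i.d. copies of the model of Section III-B. Write $f_n,\mathbf e_n,\eta_n'$ for the associated quantities.

The variable $\log(1+G_n)+\|\mathbf h_n\|^2+L\|\boldsymbol\psi_n\|^2$ has exponential tails. It exceeds $\log^2N$ with probability at most $e^{-c\log^2N}$, and we truncate it there. By Lemma 2, this changes the expectations below by less than any power of $1/N$. After truncation,
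$$\|\mathbf e_n\|\le\ell\sqrt q,\qquad \|\eta'_n\|\le\ell f_n,\qquad \|\nabla\log f\|\le\ell_0/\sqrt q,$$
where $\ell_0$ is a fixed power of $\log N$. We claim that
$$p\ge cq^{-\rho}\ge cN^{\rho/3-1},\qquad \mathbb E f_n^2\le\ell p. \tag{9}$$

For the first claim, $\mathbf\Sigma$ has an eigenvalue of at least $q$. In that direction, any estimator has mean squared error at least $Pq/(P+q)$, even if it knows $P$. Now use (2).

For the second claim, $f$ increases with the norm, so an inactive device has $\mathbb E\|\mathbf e\|^2=\mathbb E[f^2\|\mathbf v\|^2]\ge Mq\,\mathbb Ef^2$. A signal with $\|\mathbf x\|\le\sqrt q/\ell_0$ changes $f$ by a factor of at most $3$. Larger signals have probability at most $\ell q^{-\rho}\le\ell p$.

Gaussian integration by parts gives $\mathbb E[\boldsymbol\psi_n^*\mathbf e_n+\mathbf A\eta_n'/L]=\mathbf 0$. By (9), this summand has second moment at most $\ell qp/N$, and its norm is at most $\ell\sqrt{q/N}$. Bernstein's inequality now yields
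$$\sum_nf_n^2\le\ell Np,\qquad\Big\|\sum_n\mathbf e_n^*\mathbf e_n-N\mathbb E[\mathbf e^*\mathbf e]\Big\|\le\ell q\sqrt{Np},\qquad\Big\|\sum_n\Big(\boldsymbol\psi_n^*\mathbf e_n+\frac{\mathbf A\eta'_n}{L}\Big)\Big\|\le\ell\sqrt{qp}, \tag{10}$$
with failure probability at most $\exp(-\log^6N)$ for the truncated sums.

These bounds hold for all admissible $\mathbf A$ simultaneously. Indeed, the derivatives of the log-likelihood $-M\log(P+q)-\|\mathbf r\|^2/(P+q)$ in $q$ and $\mathbf r$ are at most $C(1+\|\mathbf r\|^2)$, uniformly in $P$. The truncated summands are therefore $e^{C\log^2N}$-Lipschitz in $\mathbf A$. A net of mesh $e^{-\log^3N}$ has at most $\exp(\log^5N)$ points, so a union bound applies.

*3) Induction.* Let $\hat q_t=\sigma^2+\|\mathbf D^t\|^2/(LM)$. Suppose that
$$\|\boldsymbol\xi_t\|\le\Delta_t\sqrt{\hat q_t},\qquad \hat q_t\le\Delta_tN^{1/\rho-1/2},\qquad 1\le\Delta_t=N^{o(1)}.$$
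By Proposition 1, this holds w.h.p. at $t=0$ with a constant $\Delta_0$.

Expanding $(\mathbf Z^t)^*\mathbf Z^t$ bounds the left side of (5) by $\ell\Delta_t\hat q_t/\sqrt N$. Hence (5) holds, $q=q_t\sim\hat q_t$, and $q\in\mathcal Q$. By (8), $\|\boldsymbol\zeta_t\|\le\ell\Delta_t\sqrt q$.

Apply (10) with $\mathbf A=\mathbf A_t$. Let $\bar f_n$ be the maximum of $f$ on the segment from $\mathbf r_n$ to $\mathbf r_n^t=\mathbf r_n+\boldsymbol\zeta_{t,n}$. At most $\ell\Delta_t^2$ rows have $\|\boldsymbol\zeta_{t,n}\|>\sqrt q/\ell_0$, and all other rows have $\bar f_n\le3f_n$. Since $Np\ge cN^{\rho/3}$, it follows that $\sum_n\bar f_n^2\le\ell Np$.

By Lemma 2,
$$\|\mathbf D_n^{t+1}-\mathbf e_n\|+\sqrt q\,\|\eta'(\mathbf r_n^t)-\eta_n'\|\le\ell\bar f_n\|\boldsymbol\zeta_{t,n}\| .$$
Combining this with (10) and the Cauchy–Schwarz inequality gives
$$\|\mathbf\Psi^*\mathbf D^{t+1}+\mathbf A_t\mathbf B_t\|\le\ell\Delta_t\sqrt{qp},\qquad \|(\mathbf D^{t+1})^*\mathbf D^{t+1}-N\mathbb E[\mathbf e^*\mathbf e]\|\le\ell\Delta_tq\sqrt{Np}. \tag{11}$$

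Relative to $Nqp$, the second error is at most $N^{-\rho/6+o(1)}$. In particular, $cqp\le\hat q_{t+1}\le\ell q$. By (8) and (11), the induction hypothesis holds at $t+1$ with $\Delta_{t+1}=\ell\Delta_t$. It therefore holds up to $T+1$. Finally, (11) and (5) at time $t+1$ give (6).

*4) Detection.* The sets $\{(\mathbf x,\boldsymbol\psi):\|\mathbf x+\boldsymbol\psi\mathbf A\|>l\}$ are defined by quadratic inequalities in $O(T)$ real variables, so their VC dimension is at most $\ell$. Their frequencies among active and among inactive devices therefore converge to their probabilities, uniformly in $\mathbf A$ and $l$.

All but $o(N)$ rows have $\|\boldsymbol\zeta_{t,n}\|\le N^{-1/4}\sqrt q$. Given $P$, we have $u=\sum_j\omega_jE_j$ with largest weight $\omega_1\ge1/M$. Thus $u/\omega_1$ has density at most $1$ and mean at most $M$. The distribution function of $\sqrt u$ is consequently equicontinuous in all the parameters, and the perturbations change the error rates by $o(1)$. ∎

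### D. Proof of Proposition 3

*1) Preliminaries.* By unitary invariance, take $\mathbf\Sigma$ diagonal. Then $F(\mathbf\Sigma)$ is diagonal, by invariance under coordinate phases. Put $m_j=\mathbb E|e_j|^2/(Mq)$, so that $p=\sum_jm_j$. The eigenvalues of $F(\mathbf\Sigma)/M$ are $\sigma^2/M+qm_j/\delta$. We write $\tilde q=\sigma^2+qp/\delta$ and $\tilde a_j$ for the level and shares of $F(\mathbf\Sigma)$.

By (6), the actual next state has level $(1+o(1))\tilde q$ and shares $\tilde a_j+o(1)$ as $N\to\infty$. Inequalities that hold for $F$ with a fixed margin therefore hold along the trajectory.

Let $s=P/q$. Given $P$, the coordinates of $\mathbf r$ are independent Gaussians, so
$$u=\sum_j\omega_jE_j=y+s\bar E,\qquad \omega_j=a_j+\frac sM,\quad y=\sum_ja_jE_j,\quad \bar E=\frac1M\sum_jE_j .$$

The memorylessness of $E_1$ gives $\Pr(qy>l)\ge e^{-v/(qa_1)}\Pr(qy>l-v)$. At threshold $l$ on $qu$, a miss occurs whenever $qy\le l-v$ and $G^2\bar E\le v$. Hence, for all $v>0$,
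$$\mathcal E(\mathbf\Sigma)\ge e^{-v/(qa_1)}\Pr(G^2\bar E\le v)\ge e^{-v/(qa_1)}(1-Cv^{-\rho}). \tag{12}$$
Conversely, $\operatorname{Var}(qy)\le q^2a_1$. A threshold slightly above $q$ shows that
$$\mathcal E(\mathbf\Sigma)\to0\quad\text{when }q^2a_1\to0. \tag{13}$$
Both statements are uniform in $M$.

*2) False alarms dominate.* For $q\ge1$ and $\theta\in(0,1]$, let $g_j=\mathbb E[f(u)^2E_j;\,s\le\theta]$ and $g=\sum_ja_jg_j$. Uniformly in $M$,
$$\sum_j|m_j-a_jg_j|\le C_\theta\big(\Theta q^{-\rho}+\sqrt{gq^{-\rho}}\big). \tag{14}$$
Indeed, devices with $s>\theta$ have probability at most $C_\theta q^{-\rho}$, and their normalized squared error is at most $C\Theta$ in mean by Lemma 1(b). For the remaining devices, use
$$\sum_j\big||e_j|^2-f^2|r_j|^2\big|\le\|\mathbf x\|^2+2f\|\mathbf r\|\|\mathbf x\|,$$
the bound $\mathbb E[s;s\le\theta]\le Cq^{-\rho}$, and Cauchy–Schwarz. Since $u\ge a_1E_1$, we also have
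$$a_1g_1\ge\Pr(s\le\theta)\,\mathbb E[f(a_1E_1)^2a_1E_1]. \tag{15}$$

*3) False alarms favor the top direction.* If $\omega_1>\omega_2$, then for every $u_0>0$ and $j\ge2$, conditionally on $s$,
$$\mathbb E[f(u)^2E_j]\le f(u_0)^2+\frac{\omega_1}{\omega_1+u_0}\prod_{i\ge2}\Big(1-\frac{\omega_i}{\omega_1}\Big)^{-2}\mathbb E[f(u)^2E_1]. \tag{16}$$
To prove this, let $k=(f^2-f(u_0)^2)_+$ and $k_0=\mathbb Ek(\omega_1E_1)$. For $z\ge0$ we have $\mathbb Ek(\omega_1E_1+z)\le e^{z/\omega_1}k_0$. Integrating over $E_2,\dots,E_M$ bounds $\mathbb E[k(u)E_j]$ by $k_0$ times the product in (16).

On the other hand, $k$ is increasing and vanishes below $u_0$. Chebyshev's association inequality, conditional on $\omega_1E_1>u_0$, gives $\mathbb E[f(u)^2E_1]\ge(1+u_0/\omega_1)k_0$. This proves (16).

*4) Collapse.* Fix $M$ and suppose that $a_1-a_2\ge d$, so that $Ma_1\ge1+d$. Take $\theta<d/2$ and let $q\to\infty$.

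By (15) and Lemma 1(d), $g\ge c\,q^{-(1+\theta)\rho/(Ma_1)}$. For an upper bound, put $\nu=(1-2\theta)/(Ma_1)$. Lemma 1(a) gives $f^2\le f^\nu\le Cq^{-\rho\nu}e^{M\nu u}$. For $s\le\theta$ we have $M\nu\omega_j\le1-\theta$, so $g\le Cq^{-\rho\nu}$.

The lower bound shows that the right side of (14), the term $f(u_0)^2$ for fixed $u_0$, and $\sigma^2/q$ are all $o(g)$. Since $u_0$ is arbitrary, (16) gives $g_j=o(g_1)$ for $j\ge2$. Since $\theta$ is also arbitrary, we conclude that, uniformly over $a_1-a_2\ge d$,
$$\tilde a_1\to1,\qquad \frac{\log\tilde q}{\log q}=1-\frac{\rho}{Ma_1}+o(1). \tag{17}$$

By Proposition 1 and (5), $\log q_0\sim(1/\rho-1)\log N$, and the initial gap is bounded away from zero in probability. Thus $a_1(\mathbf\Sigma_1)\to1$ in probability, and $\log q_1$ is of order $\log N$. Thereafter, while $q_t>\bar q$, (17) keeps $a_1$ close to one and multiplies $\log q_t$ by a factor close to $1-\rho/M$. Counting these steps proves the proposition. ∎

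### E. Proof of Proposition 4

The function $\chi(u)=uf_\infty(u)^2=(u-1)_+^2/u$ is convex and 1-Lipschitz. Hence $\mathbb E\chi(y)\le\mathbb E\chi(E_1)=\kappa$ for any shares.

**Lemma 3 (high levels).** *Let $0<\theta\le1/20$, and let $\sigma$ be bounded above. There are $q_{\rm hi}$ and $M_0$ such that for $q\ge q_{\rm hi}$ and $M\ge M_0$:*

*(a) $p\le\kappa+\theta$.*

*(b) If $a_1\ge1-\theta$, then $\tilde a_1\ge1-3\theta/4$ and $\tilde q\ge2\sqrt q$.*

*Proof:* The right side of (14) is $O(q^{-\rho/2})$, uniformly in $M$. Lemma 1(c) gives $g\le\mathbb E\chi(y)+\mathbb E[s;s\le\theta]+o(1)$ as $M\to\infty$. This proves (a).

In (b), Lemma 1(b) and (15) give $g\ge ce^{-C\Theta}\ge cq^{-\rho/4}$ for large $M$. This bounds $\tilde q$ from below and makes all the error terms $o(g)$ as $q\to\infty$. For $s\le\theta$ we have $0.95\le\omega_1\le1.05$ and $\sum_{i\ge2}\omega_i\le0.1$. So (16) with $u_0=1$ gives $g_j\le f(1)^2+\frac23g_1$ for $j\ge2$. Therefore
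$$1-\tilde a_1\le\frac23\cdot\frac{\theta}{1-\theta}+o(1)\le\frac{3\theta}4 .\qquad∎$$

Define the increasing functions $H$ and $\Gamma$, and the average $\bar\Gamma$, by
$$H(a)=\mathbb Ef_\infty(s+y+aE_0)^2,\qquad \Gamma(a)=\lambda+(1-\lambda)\mathbb Ef_\infty(y+aE_0)^2,\qquad \bar\Gamma=\sum_ja_j\Gamma(a_j).$$
Clearly $H\le\Gamma\le1$. We use the size-biasing identity $\mathbb E[k(y)E_j]=\mathbb Ek(y+a_jE_0)$, valid for any bounded $k$. It shows that $\bar\Gamma=\lambda+(1-\lambda)\mathbb E\chi(y)\le\delta^*$.

**Lemma 4 (bounded levels).** *As $M\to\infty$, uniformly over the shares, over $j$, and over $q$ in a compact subset of $(0,\infty)$,*
$$m_j=a_jH(a_j)+o(1),\qquad \sum_ja_jH(a_j)-o(1)\le p\le\bar\Gamma+o(1).$$

*Proof:* By Lemma 1(c), we may replace $f$ by $f_\infty$. Then $\|\mathbf e\|\le\|\mathbf v\|+\sqrt{Mq}$, so we may also restrict to bounded $s$.

Write $|v_j|^2=Mqa_jE_j$ and $\mathbf e=(1-f_\infty)\mathbf x-f_\infty\mathbf v$. After division by $Mq$, the quantity $\|\mathbf x\|^2$ tends to $s$ in $L^2$, while $|x_j|^2$ and $\mathbf x\mathbf v^*$ tend to zero. Size-biasing now gives the formula for $m_j$. With $z=s+y$ and $k(z)=\min(1,1/z)$, we also get
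$$p=\mathbb E[f_\infty(z)^2y+k(z)^2s]+o(1).$$
This implies the lower bound.

For the upper bound, it suffices to show that this expectation is at most one for each fixed $s$. The integrand equals $y-2k(z)y+k(z)^2z$, and $k(z)^2z\le k(z)$. Since $k$ is decreasing, size-biasing gives
$$\mathbb E[k(z)y]\ge\mathbb Ek(z+E_0)\ge\tfrac12\mathbb Ek(z).$$
The last step uses Jensen's inequality for $z\ge1$ and monotonicity for $z<1$. ∎

*1) Part (i).* Lemmas 3(a) and 4 give $\tilde q\le\sigma^2+(1-c)q$ for all $q\ge\sigma^2/2$ and all large $M$. After the descent of Proposition 3, a number of steps independent of $N$ brings $q_t$ below $2\sigma^2/c$. It then stays there.

Fix $k$ with $\delta^*+k^{-1/2}<\delta$. Put $\alpha=\sum_{j\le k}a_j$ and $\bar y=\alpha^{-1}\sum_{j\le k}a_jE_j$. Then $y$ equals $1+\alpha(\bar y-1)$ plus an independent centered term of variance at most $1/k$. The function $f_\infty^2$ is 1-Lipschitz, and $f_\infty(1+\alpha(\bar y-1))\le f_\infty(\bar y)$. Hence $\mathbb E[f_\infty(y)^2\bar y]\le\kappa+k^{-1/2}$. By Lemma 4,
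$$\tilde q\tilde\alpha\le\frac{\delta^*+k^{-1/2}}{\delta}\,q\alpha+o(1)\qquad(M\to\infty).$$
So, for large $M$, the quantity $qa_1$ becomes and stays as small as desired after a bounded number of further steps. Now apply (13).

*2) Part (iii).* By (14), (15) and Lemma 1(c), we can choose $\theta,c$ small and $q_{\rm hi},M_0$ large so that $p\ge(\kappa+\delta)/2$ whenever
$$M\ge M_0,\qquad a_1\ge1-\theta,\qquad q_{\rm hi}\le q\le e^{2cM}.$$
In this range $\tilde q/q\ge(\kappa+\delta)/(2\delta)>1$. For $q\ge e^{2cM}$, Lemma 3(b) gives $\tilde q\ge2e^{cM}$.

Thus, for large $M$, the map $F$ sends $\{a_1\ge1-\theta,\ q\ge e^{cM}\}$ into itself with a margin. By Appendix D, $\mathbf\Sigma_1$ lies in this set w.h.p., while $q_0a_1(\mathbf\Sigma_0)\to\infty$. Apply (5), apply (12) with $v=\sqrt{qa_1}$, and decrease $c$.

*3) Part (ii).* Take $\sigma\le1$. Since $\delta>\kappa$, Lemma 3(a) gives a level $q^\circ\ge1$ above which $\tilde q\le(1-c)q$. Fix $q_{\rm hi}\ge2+2q^\circ/\delta$ large enough for Lemma 3 with $\theta=1/20$. We construct an invariant set
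$$\mathcal K=\{q\le q_{\rm hi},\quad a_2\le a_1/2,\quad a_1e^{-K_1q}\ge a_{\rm lo},\quad qa_1^{K_2}\ge q_{\rm lo}\}.$$
Its constants are chosen in the order $K_1,a_{\rm lo},K_2,q_{\rm lo}$, independently of $M$ and $\sigma$. Below, $o(1)$ refers to $M\to\infty$ and $\sigma\to0$, uniformly on $\mathcal K$.

An active device has $1-f_\infty(s+\cdot)\le q/G^2$, so $\Gamma-H\le Cq$. Also, $H$ is bounded away from zero for $q\le q_{\rm hi}$. Hence $H\ge e^{-C_0q}\Gamma$ on this range for some $C_0>0$, and Lemma 4 gives
$$e^{-C_0q}\frac{\bar\Gamma}{\delta}-o(1)\le\frac{\tilde q}{q}\le\frac{\bar\Gamma}{\delta}+o(1),\qquad \frac{\tilde a_1}{a_1}\ge e^{-C_0q}\frac{\Gamma(a_1)}{\bar\Gamma}-o(1). \tag{18}$$
Note that $\Gamma(a_1)\ge\bar\Gamma$. The condition $q\le q_{\rm hi}$ is preserved by the choice of $q_{\rm hi}$. We check the other three conditions.

*The top share stays bounded below.* Since $\chi(y)\le(y-1)^2$, we have $\bar\Gamma\le\lambda+a_1$. As $\delta>\lambda$, there are $a_*\in(0,1/2]$ and $c_1>0$ such that $a_1\le a_*$ implies $\tilde q\le(1-c_1)q$. Set
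$$K_1=2C_0/c_1,\qquad a_{\rm lo}=\tfrac12a_*e^{-(C_0+K_1)q_{\rm hi}}.$$
If $a_1\le a_*$, then by (18) the quantity $a_1e^{-K_1q}$ is multiplied by at least $e^{C_0q_{\rm lo}}-o(1)>1$. If $a_1>a_*$, its new value is at least $2a_{\rm lo}-o(1)$.

*The top share stays separated.* The function $\mathbb E[f_\infty(z+aE_0)^2-f_\infty(z+aE_0/2)^2]$ is positive and continuous for $0\le z\le2$ and $a_{\rm lo}\le a\le1$. Also $\Pr(y\le2)\ge1/2$. So both $H(a_1)-H(a_1/2)$ and $\Gamma(a_1)-\Gamma(a_1/2)$ are at least some $c_2>0$. It follows that
$$\frac{\tilde a_2}{\tilde a_1}\le\frac{1-c_2}{2}+o(1),\qquad \frac{\Gamma(a_1)}{\bar\Gamma}\ge1+c_2(1-a_1). \tag{19}$$

*The level stays bounded below.* As $a_1\to1$, we have $\bar\Gamma\to\delta^*>\delta$, and always $\bar\Gamma\ge\lambda$. By (19), there are therefore $K_2\ge1$ and $c_3>0$ such that
$$\frac{\bar\Gamma}{\delta}\Big(\frac{\Gamma(a_1)}{\bar\Gamma}\Big)^{K_2}\ge1+2c_3$$
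whenever $a_1\ge a_{\rm lo}$ and $a_2\le a_1/2$. Put $C_1=C_0(K_2+1)$. By (18), the quantity $qa_1^{K_2}$ is multiplied by at least $(1+2c_3)e^{-C_1q}-o(1)$.

Choose $q_*\in(0,1]$ with $(1+2c_3)e^{-C_1q_*}\ge1+c_3$, and set
$$q_{\rm lo}=\tfrac12q_*a_{\rm lo}^{K_2}e^{-C_1q_{\rm hi}}.$$
If $q\le q_*$, then $qa_1^{K_2}$ increases by a fixed factor. Otherwise its new value is at least $2q_{\rm lo}-o(1)$.

Hence $\mathcal K$ is invariant with a margin for large $M$ and small $\sigma$. By Lemma 3(b), the trajectory has $a_1\ge0.95$ and $q\ge1$ from $t=1$ up to and including its first visit to $\{q\le q_{\rm hi}\}$. That visit lies in $\mathcal K$. So $qa_1\ge q_{\rm lo}$ throughout, and (12) with a large constant $v$ completes the proof. ∎

### F. Proof of Proposition 5

Take $d<1$ from Proposition 1, and let $\lambda\le1/8$ and $q\ge1$. Constants here may depend on $d$ and $\sigma_0$, but not on $\lambda,\delta,M,q$. Consider shares with
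$$a_2\le(1-d)a_1,\qquad \sum_{j\ge2}a_j\le a_1/d. \tag{20}$$
These conditions imply $a_1\ge d/2$. The initial state satisfies them with probability at least $1-\epsilon-o(1)$.

Since $M\ge\log(1/\lambda)$, (4) gives
$$1-\phi(u)\le\min\big(1,(1+\gamma)e^{1-bu}\big). \tag{21}$$

*Active devices.* If $\gamma\le1$, then $f\le\gamma$, so the normalized mean squared error is at most $4\gamma$. If $\gamma>1$, it is at most $C\log(1+\gamma)$, by (21) and the last step of the proof of Lemma 2. By (2), active devices contribute at most $C\lambda q^{-\rho}$ to $p$.

*Inactive devices.* These contribute $(1-\lambda)a_jg_j$ to $m_j$, where now $g_j=\mathbb Ef(y+a_jE_0)^2\le\mathbb Eb^2\le Cq^{-\rho}$. We have
$$g_1-g_j=\mathbb E\int_0^\infty(f^2)'(y+z)\big(e^{-z/a_1}-e^{-z/a_j}\big)dz .$$
Restrict to the event $\{1\le\gamma\le2,\ y\le1.2\}$, which has probability at least $cq^{-\rho}$. On it, $f(1.3)\le\lambda$ by (4), because $1.3\,b\le\log(1+\gamma)$. Also $f(6)\ge1/4$ by (21). So $f^2$ gains at least $3/64$ over $z\in[0.1,6]$. On that interval, the difference of exponentials is bounded below for $j\ge2$, by (20). Consequently,
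$$g_1\ge cq^{-\rho},\qquad g_j\le(1-c)g_1\quad(j\ge2).$$

It follows that $F$ multiplies each ratio $a_j/a_1$ by at most $1-c$, up to additive errors whose sum is at most $C(\lambda+\delta)$. For small $\lambda$ and $\delta$, this preserves (20) with a margin.

Moreover, $\tilde q\ge c\,q^{1-\rho}/\delta$. So the condition $q\ge(c/2\delta)^{1/\rho}$ is also preserved with a margin, and it holds initially w.h.p. Thus $qa_1\ge c\,\delta^{-1/\rho}$ for all $t\le T$. Taking $v=\sqrt{qa_1}$ in (12) gives $\mathcal E(\mathbf\Sigma_t)\ge1-C\sqrt\delta$. ∎

### G. Proof of Proposition 6

*1) The scalar map.* In white noise both denoisers are conditional means, so $\varphi$ is increasing. It is continuous by Lemma 2 and dominated convergence.

Compare the denoiser with the estimator $\mathbf r\,1\{u>K\}$, where $K\ge1$. Put $y=\|\mathbf v\|^2/(Mq)$. By the triangle inequality, the squared error of this estimator, divided by $Mq$, is at most
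$$3\min\big(\|\mathbf x\|^2/(Mq),K\big)+9y\,1\{y>K/4\}.$$
Convexity gives $\mathbb E[ye^{y/2}]\le\mathbb E[E_1e^{E_1/2}]=4$. Hence, with an absolute constant $C$,
$$\varphi(q)\le\sigma^2+\frac{Cq}{\delta}\big(\mathbb E\min(s,K)+e^{-K/8}\big). \tag{22}$$

Taking $K=8\log q$ gives $\varphi(q)\le Cq^{1-\rho}\log q$ for large $q$, uniformly in $M$. Since $\varphi\ge\sigma^2$, the largest fixed point $q^*$ exists and is bounded uniformly in $M$. Statement (i) follows from (13), because $a_1=1/M$.

Taking $K=8\log(e/\lambda)$ in (22) gives $q^*\le2\sigma^2$ under the hypothesis of (ii). So (ii) also follows from (13).

*2) Whiteness persists.* Write $\mathbf\Sigma_t=q_t(\mathbf I+\mathbf\Omega_t)$. By Proposition 1 and (5), the large start has $\|\mathbf\Omega_0\|\le N^{-c}$ w.h.p. For $M=1$, $\mathbf\Omega_t=0$ with either start.

On the set $\|\mathbf v\|^2\le q\log^2N$, the density ratio of $\mathcal{CN}(\mathbf 0,q(\mathbf I+\mathbf\Omega))$ to $\mathcal{CN}(\mathbf 0,q\mathbf I)$ is $1+O(\ell\|\mathbf\Omega\|)$, provided $\|\mathbf\Omega\|$ is polynomially small in $N$. The complement is negligible by Lemma 2. Hence
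$$\|F(\mathbf\Sigma_t)-\varphi(q_t)\mathbf I\|\le(\ell\|\mathbf\Omega_t\|+N^{-1})\varphi(q_t).$$
With (6), this gives $\|\mathbf\Omega_{t+1}\|\le\ell(\|\mathbf\Omega_t\|+N^{-c})$. Since $\ell^T=N^{o(1)}$, for all $t\le T$,
$$\|\mathbf\Omega_t\|\le N^{-c/2},\qquad q_{t+1}=(1+O(N^{-c/2}))\,\varphi(q_t).$$

*3) Convergence.* We have $\log q_0=O(\log N)$ and $\varphi(q)\le q^{1-\rho+o(1)}$ as $q\to\infty$. So $q_t$ falls below a large constant within $(1+\epsilon/2)t_1$ steps. Fix $\theta>0$. Since $\varphi$ is increasing and $\varphi(q)<q$ above $q^*$, a bounded number of further steps brings $q_t$ below $q^*+\theta$, where it stays.

For the lower bound, let $q$ be slightly below $q^*$, and use the level-$q$ denoiser as an estimator in noise of level $q^*$. The same density comparison gives $\varphi(q^*)\le\varphi(q)+\ell(q^*-q)+N^{-1}$. Therefore
$$(q^*-q_{t+1})_+\le\ell\,(q^*-q_t)_++O(N^{-c/2}),$$
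and $q_t\ge q^*-o(1)$ for all $t\le T$. Proposition 2 and the continuity of $\mathcal E$ complete the proof. ∎
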